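# Limited stop-loss reinsurance with any number of risks under dependence uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

An insurer reinsures each of $n$ lines separately under a premium budget. It knows only the marginal loss distributions and minimizes the worst-case Value-at-Risk (VaR) of its total exposure. Fadina et al. (2025) showed that limited stop-loss contracts are optimal for two lines. For more lines, unless the tails are mutually exclusive, they need convex or concave tail distributions and admit only convex or concave contracts. We remove both restrictions under two explicit conditions: tail cover is not too expensive, and the budget is not too small. Limited stop-loss contracts are then optimal among all incentive compatible contracts, for every $n$ and all marginals with finite means. The same holds for Range-Value-at-Risk (RVaR). For VaR at level $\alpha$ and the expected value principle with loading $\delta>0$, it suffices that $(1+\delta)(1-\alpha)\le 1/2$ and that the budget pays for stop-loss cover above the $(2\alpha-1)$-quantiles. Examples with three risks show that neither condition can be dropped. Without the conditions, limited stop-loss contracts are optimal for VaR up to an explicit error, which is at most the largest mean excess of a single line.

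**Keywords:** Optimal reinsurance; Dependence uncertainty; Limited stop-loss; Value-at-Risk; Range-Value-at-Risk; Mutual exclusivity.

## 1 Introduction

Since Borch (1960), a central question in reinsurance theory has been whether a contract of simple form is optimal. For one risk measured by VaR, a single layer is optimal under very general premium principles; see Chi and Tan (2013). With several lines, the answer also involves their dependence, which is rarely known. Cheung et al. (2014) therefore minimize the worst case over all dependence structures. They use convex risk measures, for which the worst case is comonotonic.

Fadina et al. (2025) study this problem for VaR and RVaR. Their Theorem 1 shows that limited stop-loss contracts are optimal under VaR for two risks, and for risks with mutually exclusive tails. In the remaining cases, it assumes that all tail distributions are convex, or all concave, and optimizes only over convex, respectively concave, contracts. A limited stop-loss contract is in general neither convex nor concave, so it is excluded from the comparison. Similar restrictions appear in the Pareto-optimal model of Boonen et al. (2025).

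The restrictions come from the method, which needs a formula for the worst-case risk of every admissible policy. For more than two risks, the available formulas require monotone densities or mutual exclusivity; see Blanchet et al. (2025) and Liu et al. (2025). Neither property holds for general retained losses, and the discrete aggregation problem is NP-hard (Hsu, 1984).

In this paper, we avoid computing the worst case of a general policy. We show that overlapping retained tails raise the worst-case risk by a definite amount, and that the overlap can be ceded at an expected cost of at most $2(1-\alpha)$ times that amount. If tail cover is not too expensive, the insurer thus chooses to make its retained tails mutually exclusive. Together with a condition on the budget, this gives the optimality of limited stop-loss contracts for any number of risks and arbitrary marginals (Theorems 1 and 3). For convex premium principles continuous on $L^r$ and risks in $L^r$, the two conditions hold at all sufficiently high confidence levels, provided the budget exceeds the fixed charges (Corollary 1).

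These conditions are absent from Fadina et al. (2025), so Theorem 1 does not contain their result. Some condition is unavoidable: their conclusion for two risks is false for three uniform risks (Proposition 3). Theorem 2 gives an error bound that needs neither condition.

Our couplings build on known ideas. Proposition 1 adapts the slot-and-matching rounding of Shmoys and Tardos (1993), used for max-min allocation by Bezáková and Dani (2005). Related couplings for order statistics are studied by Lin et al. (2026). Proposition 2 analyses the opposite ordering of columns, familiar from Hsu (1984) and the rearrangement algorithm of Puccetti and Rüschendorf (2012). Earlier comparisons of worst-case VaR with Expected Shortfall (ES) include Wang and Wang (2015) and Embrechts et al. (2015).

Section 2 describes the model. Sections 3 and 4 treat VaR and RVaR, and Section 5 sharpens the result for the expected value principle. Section 6 gives the counterexamples and Section 7 concludes. The proofs are in the Appendix.

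## 2 Model description and notation

Let $n\ge2$, and let $X_i\sim F_i$, $i=1,\dots,n$, be non-negative losses with finite means on an atomless probability space. The incentive compatible ceded loss functions form the set
$$\mathcal D=\{f: f(0)=0,\ 0\le f(y)-f(x)\le y-x \text{ for } 0\le x\le y\}.$$
The retained loss function is $R_f(x)=x-f(x)$. A *policy* is a vector $\mathbf f\in\mathcal D^n$.

The premium principle $\pi_i$ is finite on $\{f(X_i):f\in\mathcal D\}$. As in Fadina et al. (2025), it is distribution invariant, satisfies $\pi_i(Y)\ge\mathbb E(Y)$, and preserves the stop-loss order. In particular, it is monotone. We call $\pi_i$ *continuous* if it is continuous under uniform convergence and $\pi_i(Y\wedge d)\to\pi_i(Y)$ as $d\to\infty$. For a budget $P>0$, put
$$\Pi(\mathbf f)=\sum_{i=1}^n\pi_i(f_i(X_i)),\qquad \mathcal D^n(P)=\{\mathbf f\in\mathcal D^n:\Pi(\mathbf f)\le P\}.$$
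The budget is *non-binding* if $P\ge\sum_i\pi_i(X_i)$.

We write $\mathrm{VaR}_u(X)=F^{-1}(u)$ for the left quantile of $X\sim F$, and
$$R_{\beta,\alpha}(X)=\frac1\alpha\int_\beta^{\beta+\alpha}F^{-1}(1-u)\,du,\qquad \mathrm{ES}_\alpha=R_{0,1-\alpha}.$$
The risk measure $\rho$ is either $\mathrm{VaR}_\alpha$ or $R_{\beta,\alpha}$. Its tail probability is $\varepsilon=1-\alpha$ in the first case and $\varepsilon=\alpha+\beta$ in the second, and we assume $0<\varepsilon<1$. The problem is to minimize, over $\mathcal D^n(P)$,
$$J(\mathbf f)=W(\mathbf f)+\Pi(\mathbf f),\qquad W(\mathbf f)=\sup\rho\Big(\sum_{i=1}^nR_{f_i}(X_i)\Big),$$
where the supremum runs over all couplings of $F_1,\dots,F_n$.

A limited stop-loss contract, or layer, is $l_{a,b}(x)=(x-a)_+-(x-b)_+$ with $0\le a\le b\le\infty$ and $a<\infty$. Write $\mathbf l_{\mathbf a,\mathbf b}=(l_{a_1,b_1},\dots,l_{a_n,b_n})$ and
$$\mathcal A(P)=\{(\mathbf a,\mathbf b):\mathbf l_{\mathbf a,\mathbf b}\in\mathcal D^n(P)\}.$$

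We next measure the price of tail cover. Define
$$\theta_i(p)=\sup\frac{\pi_i(f(X_i)+h(X_i))-\pi_i(f(X_i))}{s},$$
where the supremum is over $s>0$ and $f,h,f+h\in\mathcal D$ with $h\le s$ and $\mathbb E(h(X_i))\le ps$. Thus $\theta_i(p)$ is the highest price per unit of limit for extra cover whose expected payment per unit of limit is at most $p$. Let
$$\Theta=\sup\Big\{\sum_{i=1}^n\theta_i(p_i):0\le p_i\le\varepsilon,\ \sum_{i=1}^np_i\le2\varepsilon\Big\}.$$
For $\kappa\in[0,1]$, our two conditions are as follows.

**(C1)** $\Theta\le\kappa$.

**(C2)** There is $\mathbf d\in[0,\infty)^n$ such that, with $P_{\mathbf d}=\sum_i\pi_i((X_i-d_i)_+)$, one of the following holds:

- (a) $P_{\mathbf d}\le P$, and $\pi_i(f(X_i))-\pi_i((f(X_i)-x)_+)\ge\kappa x$ for all $i$, $f\in\mathcal D$ and $0\le x\le f(d_i)$;
- (b) each map $f\mapsto\pi_i(f(X_i))$ is convex, and $P_{\mathbf d}+\kappa\sum_id_i\le P$.

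A non-binding budget satisfies (a) with $\mathbf d=\mathbf 0$.

For the expected value principle $\pi_i=c_i\mathbb E$ with $c_i=1+\delta_i$, we have $\Theta\le\varepsilon\max_{i\ne j}(c_i+c_j)$. The inequality in (a) holds whenever $c_i\mathbb P(X_i\ge d_i)\ge\kappa$. With a common loading $\delta>0$, both conditions therefore hold if
$$(1+\delta)\varepsilon\le\tfrac12\quad\text{and}\quad P\ge(1+\delta)\sum_{i=1}^n\mathbb E\big(X_i-F_i^{-1}(1-2\varepsilon)\big)_+.\tag{1}$$
For VaR at 99.5%, this allows premiums of up to 100 times the expected loss, and the budget need only pay for cover above the 99% quantiles.

For Wang's principle with a concave distortion $\psi_i$, comonotonic additivity and Jensen's inequality give $\theta_i\le\psi_i$. The inequality in (a) then holds whenever $\psi_i(\mathbb P(X_i\ge d_i))\ge\kappa$.

## 3 Optimal reinsurance under VaR

In this section, $\rho=\mathrm{VaR}_\alpha$. We begin with a bound on risk aggregation for arbitrary marginals.

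**Proposition 1.** Let $Y_1,\dots,Y_n$ be random variables, $\varepsilon\in(0,1)$ and $v_i=\mathrm{VaR}_{1-\varepsilon}(Y_i)$. For $y\ge0$ and $z>0$, put
$$N(y)=\sum_{i=1}^n\mathbb P(Y_i>v_i+y),\qquad Q(z)=\inf\{y\ge0:N(y)\le z\varepsilon\}.$$
Let $t=Q(1)$, $s=\sum_{k=1}^nQ(k)$ and $S=\sum_iY_i$.

(i) We have $t\le s$, $N(t)\le\varepsilon$ and $\int_0^tN(y)\,dy\le2\varepsilon s$.

(ii) There is a coupling such that $\mathbb P(S\ge\sum_iv_i+s)\ge\varepsilon$ and $\mathbb P(S>\sum_iv_i+s+y)\ge N(t+y)$ for all $y\ge0$.

(iii) The supremum of $\mathrm{VaR}_{1-\varepsilon}(S)$ over all couplings is at least $\sum_iv_i+s$.

Now define
$$\mathcal A_0(P)=\Big\{(\mathbf a,\mathbf b)\in\mathcal A(P):\sum_{i=1}^n\mathbb P(X_i>b_i)\le1-\alpha\Big\},\qquad L_0(\mathbf a,\mathbf b)=\sum_{i=1}^n\big\{a_i+\pi_i(l_{a_i,b_i}(X_i))\big\}.$$

**Theorem 1.** Suppose (C1) and (C2) hold for some $\kappa\in[0,1]$. For every $\mathbf f\in\mathcal D^n(P)$, there is $(\mathbf a,\mathbf b)\in\mathcal A_0(P)$ with $J(\mathbf l_{\mathbf a,\mathbf b})\le L_0(\mathbf a,\mathbf b)\le J(\mathbf f)$. Consequently,
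$$\inf_{\mathbf f\in\mathcal D^n(P)}J(\mathbf f)=\inf_{(\mathbf a,\mathbf b)\in\mathcal A_0(P)}L_0(\mathbf a,\mathbf b).\tag{2}$$
If the $\pi_i$ are continuous, both infima are attained, and every minimizer on the right gives an optimal limited stop-loss policy.

The marginals may have atoms, gaps and tails of different shapes. Solving (2) involves no risk aggregation: the insurer shares the probability $1-\alpha$ among the upper limits of its layers.

**Corollary 1.** Let $1\le r<\infty$ and $X_i\in L^r$. Suppose each $\pi_i$ is the restriction of a norm-continuous convex functional on $L^r$, and $P>\sum_i\pi_i(0)$. Then (C1) and (C2) hold, for some $\kappa\in[0,1]$, whenever $\varepsilon$ is sufficiently small.

The restriction to concave contracts in Theorem 1(iii) of Fadina et al. (2025) can be arbitrarily costly. Suppose all $X_i$ are unbounded and $P_{\mathbf d}\le P<\sum_i\mathbb E(X_i)$ for some $\mathbf d$. The unrestricted optimal value is at most $\sum_id_i+P$ at every level. Put $q_i=F_i^{-1}(\alpha)$. For concave $f_i$, the bound $R_{f_i}(q_i)\le W(\mathbf f)$ gives
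$$P\ge\sum_{i=1}^n\big(1-W(\mathbf f)/q_i\big)\,\mathbb E(X_i\wedge q_i).$$
Hence the restricted optimal value tends to infinity as $\alpha\uparrow1$.

We next drop (C1) and (C2). Let $\Gamma_i(0)=0$ and $\Gamma_i(\gamma)=\mathbb E(X_i-F_i^{-1}(1-\gamma))_+$ for $0<\gamma\le\varepsilon$. Let
$$\Sigma=\Big\{\boldsymbol\gamma\in[0,\varepsilon]^n:\sum_i\gamma_i\le\varepsilon\Big\}.$$
Each $\Gamma_i$ is increasing and right-continuous, so the maxima over $\Sigma$ below are attained.

We say that the marginals have *tails of one type* if the functions $F_i^{-1}$ are all convex on $[\alpha,1)$ or all concave on $[\alpha,1)$. This covers the marginals in parts (ii) and (iii) of Theorem 1 of Fadina et al. (2025).

**Proposition 2.** Let $\mathbf f\in\mathcal D^n$, $Y_i=R_{f_i}(X_i)$, $v_i=\mathrm{VaR}_\alpha(Y_i)$ and $w_i\in[0,1]$. Then
$$\varepsilon\Big(W(\mathbf f)-\sum_{i=1}^nv_i\Big)\ge\sum_{i=1}^nw_i\mathbb E(Y_i-v_i)_+-K$$
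for each of the following choices of $K$:

(i) $K=\lambda\varepsilon+\sum_i\sup_{0\le\gamma\le\varepsilon}\{w_i\Gamma_i(\gamma)-\lambda\gamma\}$, for any $\lambda\ge0$;

(ii) $K=\max_{\boldsymbol\gamma\in\Sigma}\sum_iw_i\Gamma_i(\gamma_i)$, if the marginals have tails of one type.

**Theorem 2.** For every budget $P$ and every $\mathbf f\in\mathcal D^n(P)$, there is $(\mathbf a,\mathbf b)\in\mathcal A(P)$ with $J(\mathbf l_{\mathbf a,\mathbf b})\le J(\mathbf f)+\Delta$, where
$$\Delta=\inf_{\lambda\ge0}\Big\{\lambda+\frac1\varepsilon\sum_{i=1}^n\sup_{0\le\gamma\le\varepsilon}\big(\Gamma_i(\gamma)-\lambda\gamma\big)\Big\}\le\max_i\sup_{x\ge F_i^{-1}(\alpha)}\mathbb E(X_i-x\mid X_i>x).$$
Here the conditional expectation is read as zero if $\mathbb P(X_i>x)=0$.

The error $\Delta$ is always finite. For exponential risks, it is at most the largest mean, however many lines there are.

## 4 Optimal reinsurance under Range-Value-at-Risk

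In this section, $\rho=R_{\beta,\alpha}$ and $\varepsilon=\alpha+\beta$.

**Theorem 3.** Suppose (C1) and (C2) hold for some $\kappa\in[0,1]$. For every $\mathbf f\in\mathcal D^n(P)$, there is $(\mathbf a,\mathbf b)\in\mathcal A(P)$ with $J(\mathbf l_{\mathbf a,\mathbf b})\le J(\mathbf f)$. Moreover,
$$\inf_{\mathbf f\in\mathcal D^n(P)}J(\mathbf f)=\inf_{(\mathbf a,\mathbf b)\in\mathcal A(P)}\ \inf_{\gamma_i\ge0,\ \sum_i\gamma_i=\beta}\ \sum_{i=1}^n\big\{R_{\gamma_i,\alpha}(X_i-l_{a_i,b_i}(X_i))+\pi_i(l_{a_i,b_i}(X_i))\big\}.\tag{3}$$

By comparison, Theorem 2 of Fadina et al. (2025) requires $\beta=0$, or mutually exclusive tails, or concave tails together with concave contracts. The sufficient conditions (1) and Corollary 1 apply here as well.

## 5 Expected value principle

We return to $\rho=\mathrm{VaR}_\alpha$ and let $\pi_i=c_i\mathbb E$ with $c_i>1$. For tails of one type, the factor 2 in (1) can be removed.

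**Theorem 4.** Suppose the marginals have tails of one type, $\kappa:=\varepsilon\max_ic_i\le1$, and (C2) holds for this $\kappa$. Then the conclusions of Theorem 1 hold.

The constant 1 is best possible for (2): if $c_i=c$ for all $i$ and $c\varepsilon>1$, then (2) fails for sufficiently many standard exponential risks with a non-binding budget.

**Corollary 2.** Suppose that either $\varepsilon\max_{i\ne j}(c_i+c_j)\le1$, or the marginals have tails of one type and $\varepsilon\max_ic_i\le1$. Let $\boldsymbol\gamma^*$ maximize $\sum_ic_i\Gamma_i(\gamma_i)$ over $\Sigma$, and put
$$a_i^*=F_i^{-1}(1-1/c_i),\qquad b_i^*=F_i^{-1}(1-\gamma_i^*),$$
with $b_i^*=\infty$ if $\gamma_i^*=0$. Then $\mathbf l_{\mathbf a^*,\mathbf b^*}$ minimizes $J$ over $\mathcal D^n$, and hence under every budget that pays for it. The minimum is
$$\sum_{i=1}^n\big\{\mathrm{ES}_{1-1/c_i}(X_i)-c_i\Gamma_i(\gamma_i^*)\big\}.$$

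For exponential risks with means $\lambda_i$, we have $\Gamma_i(\gamma)=\lambda_i\gamma$. It is then optimal to cap only a line with the largest $c_i\lambda_i$, at its $\alpha$-quantile. Proposition 8 of Fadina et al. (2025) found this pattern for two lines.

## 6 Examples

The following examples show the limits of Theorem 1.

**Proposition 3.** Let $n=3$ and $\rho=\mathrm{VaR}_\alpha$.

(i) Let $\varepsilon\le1/5$. There are identical uniform marginals, a continuous convex premium principle and a budget for which no limited stop-loss policy is optimal.

(ii) Let $\pi_i=c\mathbb E$ with $c\ge1$ and $3/4<c\varepsilon<1$. There are identical marginals with a continuous quantile function such that, under a non-binding budget, no limited stop-loss policy is optimal.

(iii) Let $\pi_i=c\mathbb E$ with $c\ge1$ and $c\varepsilon<1$. For every $m\ge1$, there are discrete marginals and a budget for which an optimal policy exists, but no optimal $f_1$ is a sum of fewer than $m/2$ layers.

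Part (i) shows that the shape restrictions of Fadina et al. (2025) cannot simply be deleted, even for their marginals. Part (ii) shows that (C1) cannot be dropped. Part (iii), with $c\varepsilon\le1/2$, shows that (C2) cannot be dropped.

## 7 Conclusion

Under conditions (C1) and (C2), limited stop-loss policies minimize worst-case VaR and RVaR for any number of risks with arbitrary integrable marginals. Without these conditions, the conclusion can fail for three risks, although for VaR the loss is at most $\Delta$.

Two questions remain open. For the expected value principle with a common loading, a non-binding budget and arbitrary marginals, the threshold on $(1+\delta)(1-\alpha)$ below which layers are always optimal lies in $[1/2,3/4]$. We have not determined it. We have also not found the exact optimum for standard marginals when the budget is too small for (C2).

## 8 Appendix

### 8.1 Proofs in Section 3

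**Proof of Proposition 1.** The function $N$ is decreasing and right-continuous, with $N(0)\le n\varepsilon$. For $y\ge0$, we have $Q(z)>y$ if and only if $N(y)>z\varepsilon$. Hence $Q$ is decreasing and right-continuous, $N(t)\le\varepsilon$, and $t\le s$. Moreover,
$$\int_0^tN(y)\,dy=\varepsilon\int_0^n(Q(z)\wedge t)\,dz\le\varepsilon\Big(t+\sum_{k=1}^{n-1}Q(k)\Big)\le2\varepsilon s.$$
This proves (i).

For (ii), let $\mu_i$ be the law of $\mathrm{VaR}_U(Y_i)-v_i$, where $U$ is uniform on $(1-\varepsilon,1)$. Let $\nu_k$ be the image under $Q$ of Lebesgue measure on $(k-1,k)$. The measures $\mu=\sum_i\mu_i$ and $\sum_k\nu_k$ live on $[0,\infty)$, have mass $n$, and give mass $N(y)/\varepsilon$ to $(y,\infty)$. They are therefore equal. Define
$$\mu_{ik}(dy)=\frac{d\mu_i}{d\mu}(y)\,\nu_k(dy).$$
Then $\sum_k\mu_{ik}=\mu_i$ and $\sum_i\mu_{ik}=\nu_k$, so the total masses $m_{ik}$ of the $\mu_{ik}$ form a doubly stochastic matrix.

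By Birkhoff's theorem, there is a random permutation $\sigma$ with $\mathbb P(\sigma(i)=k)=m_{ik}$. Given $\sigma$, draw $Z_i$ from $\mu_{i\sigma(i)}/m_{i\sigma(i)}$. Then $Z_i\sim\mu_i$ and $Z_{\sigma^{-1}(k)}\sim\nu_k$. In particular, $Z_{\sigma^{-1}(k)}\ge Q(k)$, and so
$$\sum_iZ_i\ge s+(Z_{\sigma^{-1}(1)}-t)\ge s.$$
Set $Y_i=v_i+Z_i$ on an independent event of probability $\varepsilon$, and place the remaining parts of the marginals on its complement. Since $\varepsilon\nu_1((t+y,\infty))=N(t+y)$ for $y\ge0$, this proves (ii).

For (iii), apply (ii) with $\varepsilon'\in(\varepsilon,1)$, and mark the resulting quantities by primes. The coupling has $\mathrm{VaR}_{1-\varepsilon}(S)\ge\sum_iv_i'+s'$. Since $v_i'\le v_i$, we have $N'\ge N$ and hence $Q'(k)\ge Q(k\varepsilon'/\varepsilon)$. Let $\varepsilon'\downarrow\varepsilon$, and use the left-continuity of quantiles and the right-continuity of $Q$. ∎

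The next lemma restores the budget after extra cover has been bought.

**Lemma 1.** Suppose (C2) holds for $\kappa\in[0,1]$. Let $\mathbf f\in\mathcal D^n(P)$, $\mathbf g\in\mathcal D^n$ and $s\ge0$ satisfy $\Pi(\mathbf g)\le\Pi(\mathbf f)+\kappa s$. Then there are $\mathbf h\in\mathcal D^n(P)$ and $x_i\ge0$ such that
$$h_i\ge g_i-x_i\ \text{ for all } i,\qquad \Pi(\mathbf h)+\sum_ix_i\le\Pi(\mathbf f)+s.$$

*Proof.* If $\Pi(\mathbf g)\le P$, take $\mathbf h=\mathbf g$ and $x_i=0$. Otherwise, $e=\Pi(\mathbf g)-P$ satisfies $0<e\le\kappa s$. It suffices to find $\mathbf h\in\mathcal D^n(P)$ with $h_i\ge g_i-x_i$ and $\sum_ix_i\le e/\kappa$, because then
$$\Pi(\mathbf h)+\sum_ix_i\le\Pi(\mathbf g)+(1-\kappa)e/\kappa\le\Pi(\mathbf f)+s.$$

Under (a), choose $x_i\in[0,g_i(d_i)]$ with sum $\min\{e/\kappa,\sum_ig_i(d_i)\}$, and let $h_i=(g_i-x_i)_+$. If the sum is $e/\kappa$, the premium falls by at least $e$. If not, $h_i(x)\le(x-d_i)_+$ for every $i$, so $\Pi(\mathbf h)\le P_{\mathbf d}\le P$.

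Under (b), let $\eta=e/(\Pi(\mathbf g)-P_{\mathbf d})\in(0,1]$, and put $h_i=(1-\eta)g_i+\eta(g_i-d_i)_+$ and $x_i=\eta d_i$. Convexity and monotonicity give $\Pi(\mathbf h)\le(1-\eta)\Pi(\mathbf g)+\eta P_{\mathbf d}=P$. Also, $\kappa\sum_ix_i\le\eta(P-P_{\mathbf d})\le e$. ∎

**Proof of Theorem 1.** Let $(\mathbf a,\mathbf b)\in\mathcal A_0(P)$. Under any coupling, the total retained loss exceeds $\sum_ia_i$ only if some $X_i>b_i$. This has probability at most $\varepsilon$, so $J(\mathbf l_{\mathbf a,\mathbf b})\le L_0(\mathbf a,\mathbf b)$.

*Step 1.* Fix $\mathbf f\in\mathcal D^n(P)$ and apply Proposition 1 to $Y_i=R_{f_i}(X_i)$. Define
$$g_i=f_i+l_{v_i,v_i+t}\circ R_{f_i},\qquad\text{so that}\qquad R_{g_i}=R_{f_i}\wedge v_i+(R_{f_i}-v_i-t)_+.\tag{4}$$
Both $g_i$ and $g_i-f_i$ belong to $\mathcal D$, and $g_i-f_i\le t\le s$. If $s=0$, then $\mathbf g=\mathbf f$. Otherwise, the numbers
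$$p_i=\frac1s\,\mathbb E\big(g_i(X_i)-f_i(X_i)\big)=\frac1s\int_0^t\mathbb P(Y_i>v_i+y)\,dy$$
satisfy $p_i\le\varepsilon$ and $\sum_ip_i\le2\varepsilon$. In both cases, (C1) gives
$$\Pi(\mathbf g)\le\Pi(\mathbf f)+\kappa s.\tag{5}$$
Let $b_i=\sup\{x\ge0:R_{f_i}(x)\le v_i+t\}$. By (4) and Proposition 1,
$$R_{g_i}\le v_i\text{ on }[0,b_i],\qquad\sum_i\mathbb P(X_i>b_i)\le\varepsilon,\qquad W(\mathbf f)\ge\sum_iv_i+s.\tag{6}$$

*Step 2.* This step uses only (5), (6) and (C2). Take $\mathbf h$ and $x_i$ from Lemma 1, and let $a_i=\sup_{x\le b_i}R_{h_i}(x)$. Then $a_i\le b_i$ and $a_i\le v_i+x_i$.

On $[0,b_i]$, we have $h_i(x)\ge(x-a_i)_+$. Since $h_i$ is increasing, $l_{a_i,b_i}\le h_i$ everywhere. Hence $(\mathbf a,\mathbf b)\in\mathcal A_0(P)$, and
$$L_0(\mathbf a,\mathbf b)\le\sum_i(v_i+x_i)+\Pi(\mathbf h)\le\sum_iv_i+s+\Pi(\mathbf f)\le J(\mathbf f).$$
This proves the first assertion and (2).

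*Step 3.* Suppose the $\pi_i$ are continuous. Along a minimizing sequence $(\mathbf a^k,\mathbf b^k)$, the $\mathbf a^k$ are bounded. Pass to a subsequence with limit $(\mathbf a,\mathbf b)\in[0,\infty)^n\times[0,\infty]^n$.

For each $M$, the functions $l_{a_i^k,b_i^k}\wedge M$ converge uniformly to $l_{a_i,b_i}\wedge M$. Monotonicity and continuity, followed by $M\to\infty$, give
$$\liminf_k\pi_i(l_{a_i^k,b_i^k}(X_i))\ge\pi_i(l_{a_i,b_i}(X_i)).$$
The map $b\mapsto\mathbb P(X_i>b)$ is also lower semicontinuous. Thus the limit belongs to $\mathcal A_0(P)$ and minimizes $L_0$. ∎

**Proof of Corollary 1.** The set $\{f(X_i):f\in\mathcal D\}$ is compact in $L^r$, by the Arzelà–Ascoli theorem and dominated convergence. A continuous convex functional is locally Lipschitz, and hence Lipschitz on this set. Let $C$ be a common Lipschitz constant.

If $0\le h\le s$ and $\mathbb E(h(X_i))\le\varepsilon s$, then $\|h(X_i)\|_r\le s\varepsilon^{1/r}$. Hence (C1) holds with $\kappa=nC\varepsilon^{1/r}$. Since $(X_i-d)_+\to0$ in $L^r$, we can fix $\mathbf d$ with $P_{\mathbf d}<P$. For small $\varepsilon$, we have $\kappa\le1$ and (C2)(b) holds. ∎

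**Proof of Proposition 2.** Fix $m\ge2$. For $j=1,\dots,m$, put
$$x_{ij}=F_i^{-1}\big(\alpha+(j-1)\varepsilon/m\big),\qquad y_{ij}=w_i\big(R_{f_i}(x_{ij})-v_i\big)\ge0.$$
Form an $m\times n$ matrix whose $i$th column is a permutation of $(y_{ij})_j$, and let $S_1,\dots,S_m$ be its row sums. Then
$$W(\mathbf f)\ge\sum_iv_i+\min_jS_j.$$
To see this, split the top $\varepsilon'>\varepsilon$ of each marginal into $m$ cells of equal probability, and couple the cells as in the matrix. Bound each loss by the left endpoint of its cell, let $\varepsilon'\downarrow\varepsilon$, and use $w_i\le1$.

As $m\to\infty$, the Riemann sums $(\varepsilon/m)\sum_jS_j$ converge to $\sum_iw_i\mathbb E(Y_i-v_i)_+$. It therefore suffices to arrange the columns so that
$$\frac\varepsilon m\sum_j\big(S_j-\min_lS_l\big)\le K+o(1).\tag{7}$$
We insert the columns one at a time, each ordered oppositely to the current row sums. For $0\le k\le m-1$, we shall use
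$$T_i(k):=\sum_{j>m-k}(x_{ij}-x_{i,m-k})\le\frac m\varepsilon\,\Gamma_i\big((k+1)\varepsilon/m\big).\tag{8}$$

*Part (i).* For $u\in\mathbb R^m$ with order statistics $u_{(1)}\le\dots\le u_{(m)}$, let
$$G(u)=\max_{1\le k\le m}\sum_{j>k}(u_{(j)}-u_{(k)}-\lambda)\ge0.$$
We claim that $G(u+z)\le G(u)+G(z)$ if $u$ is increasing and $z$ is decreasing.

Put $\xi=u+z$ and fix $k$. Let $B$ index the $m-k$ largest entries of $\xi$, and choose $j_0\notin B$. The indices in $B$ to the right of $j_0$ form maximal runs $(p,p']$ with $p\notin B$. On such a run,
$$\xi_j-\xi_{(k)}\le\xi_j-\xi_p\le u_j-u_p.$$
Their contribution to $\sum_{j\in B}(\xi_j-\xi_{(k)}-\lambda)$ is thus at most the sum over the runs of $\sum_{p<j\le p'}(u_j-u_p-\lambda)$.

If no run has a positive sum, this is at most $0\le G(u)$. Otherwise, let $(p,p']$ be the first run with a positive sum. Then $u_j-u_p-\lambda>0$ for all $j\ge p'$, and these numbers dominate the terms of the later runs. The contribution is therefore at most $\sum_{j>p}(u_j-u_p-\lambda)\le G(u)$. By symmetry, the indices to the left of $j_0$ contribute at most $G(z)$. This proves the claim.

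Applying the claim at each insertion, and using that $R_{f_i}$ is 1-Lipschitz, we obtain
$$\sum_j\big(S_j-\min_lS_l\big)\le m\lambda+G(S)\le m\lambda+\sum_i\max_k\{w_iT_i(k)-\lambda k\}.$$
Together with (8), this gives (7), with error at most $n\lambda\varepsilon/m$.

*Part (ii), concave quantile functions.* The ratio
$$\frac{\Gamma_i(\gamma)}\gamma=\int_0^1\big\{F_i^{-1}(1-\gamma+\gamma u)-F_i^{-1}(1-\gamma)\big\}\,du$$
is increasing in $\gamma$. Part (i) with $\lambda=\max_iw_i\Gamma_i(\varepsilon)/\varepsilon$ gives the result.

*Part (ii), convex quantile functions.* The numbers $D_i(l)=w_i(x_{i,m-l+1}-x_{i,m-l})$, $1\le l\le m-1$, are non-negative and decreasing in $l$. Call a sequence $u_0,\dots,u_k$ with $k\le m-1$ *$i$-slow* if
$$u_j-u_{j-1}\le D_i(k-j+1),\qquad 1\le j\le k.$$
Column $i$, in increasing order, is $i$-slow. The property is preserved by deleting initial terms, by increasing $u_0$, and by adding a decreasing sequence.

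It is also preserved by sorting, provided $u_0$ is the smallest term. Indeed, index the order statistics from 0 and suppose $u_{(j)}>u_{(j-1)}$. The first index $l$ with $u_l\ge u_{(j)}$ satisfies $1\le l\le j$. Hence
$$u_{(j)}-u_{(j-1)}\le u_l-u_{l-1}\le D_i(k-l+1)\le D_i(k-j+1).$$

We prove the following by induction on the number $r$ of inserted columns. There are a row of minimal sum, called the root, and a partition $C_1,\dots,C_r$ of the other rows, such that the sorted sums of the root and the rows of $C_i$ form an $i$-slow sequence. This is clear for $r=1$.

For the induction step, order the rows by increasing sum, with the root first, and insert column $r+1$ in decreasing order. Take a row $j^*$ of minimal new sum as the new root. Let $C_{r+1}$ consist of the rows before $j^*$, and keep in each old $C_i$ only the rows after $j^*$.

- Along the rows $j^*,j^*-1,\dots,1$, the new sums are a final segment of the increasing column $r+1$ plus a decreasing sequence. They are therefore $(r+1)$-slow.
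- For $i\le r$, take the final segment of the old $i$-slow sequence that starts at its last row at or before $j^*$. Raise its first term to the old sum of row $j^*$, and add the decreasing entries of the new column. The result is $i$-slow and lists the new sums of $j^*$ and the new $C_i$.

Each of these sequences starts with its minimum, so sorting completes the induction.

An $i$-slow sequence satisfies $\sum_j(u_j-u_0)\le\sum_{l=1}^klD_i(l)=w_iT_i(k)$. With $k_i=|C_i|$, the left side of (7) is thus at most $\sum_iw_i\Gamma_i((k_i+1)\varepsilon/m)$, where $\sum_ik_i=m-1$. In the present case, each $\Gamma_i$ is uniformly continuous on $[0,\varepsilon]$, and (7) follows. ∎

The next lemma comes from the proof of Theorem 1(i) in Fadina et al. (2025); see also Chi and Tan (2013). We include the argument for completeness.

**Lemma 2.** Let $h\in\mathcal D$, $\gamma\ge0$, $\gamma_0>0$ and $\gamma+\gamma_0<1$. For each $i$, there is a layer $l$ with $\pi_i(l(X_i))\le\pi_i(h(X_i))$ and $R_{\gamma,\gamma_0}(R_l(X_i))\le R_{\gamma,\gamma_0}(R_h(X_i))$.

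*Proof.* Put $u=1-\gamma-\gamma_0$, $x_0=F_i^{-1}(u)$ and $a=x_0-h(x_0)$. On $[x_0,\infty)$, we have $l_{a,x_0}\le h\le l_{a,\infty}$. We can therefore choose $b\in[x_0,\infty]$ such that
$$I(w)=\int_w^1(l_{a,b}-h)(F_i^{-1}(z))\,dz$$
vanishes at $w=u$.

The function $l_{a,b}-h$ is non-positive on $[0,x_0]$. Beyond $x_0$, it is first non-negative and then non-positive. Hence $I\le0$ on $[0,1]$, which means that $l_{a,b}(X_i)$ precedes $h(X_i)$ in the stop-loss order. This gives the first inequality. The second follows from $I(u)-I(1-\gamma)\ge0$. ∎

**Proof of Theorem 2.** Proposition 2(i) with all $w_i=1$ gives
$$W(\mathbf f)\ge\sum_i\mathrm{ES}_\alpha(R_{f_i}(X_i))-\Delta.$$
Lemma 2 with $\gamma=0$ and $\gamma_0=\varepsilon$ replaces each $f_i$ by a layer without increasing its premium or its retained ES. Since ES is subadditive and dominates VaR, the resulting policy has value at most $J(\mathbf f)+\Delta$.

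For the bound on $\Delta$, note that $\Gamma_i(\gamma)\le\gamma\,\mathbb E(X_i-x\mid X_i>x)$ at $x=F_i^{-1}(1-\gamma)$. If the largest mean excess is finite, take it as $\lambda$. ∎

### 8.2 Proofs in Section 4

**Proof of Theorem 3.** Theorem 1 of Embrechts et al. (2018) gives, for integrable $Z_i$ and $\gamma_i\ge0$ with sum $\beta$,
$$R_{\beta,\alpha}\Big(\sum_iZ_i\Big)\le\sum_iR_{\gamma_i,\alpha}(Z_i).$$
Hence each sum on the right of (3) is at least $J(\mathbf l_{\mathbf a,\mathbf b})$. It remains to find, for each $\mathbf f\in\mathcal D^n(P)$, such a sum that is at most $J(\mathbf f)$.

Apply Proposition 1 to $Y_i=R_{f_i}(X_i)$ and define $\mathbf g$ by (4). Inequality (5) holds as before. For $Z\ge0$,
$$R_{\gamma,\alpha}(Z)=\frac1\alpha\int_0^\infty\min\{(\mathbb P(Z>y)-\gamma)_+,\alpha\}\,dy.\tag{9}$$
Put $p_i(y)=\mathbb P(Y_i>v_i+t+y)$, so that $\sum_ip_i(y)\le\varepsilon$. Proposition 1(ii) and (9) give
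$$W(\mathbf f)\ge\sum_iv_i+s+\frac1\alpha\int_0^\infty\Big(\sum_ip_i(y)-\beta\Big)_+dy.$$

We can choose $\gamma_i\ge0$ with sum $\beta$ such that
$$\sum_i(p_i(y)-\gamma_i)_+=\Big(\sum_ip_i(y)-\beta\Big)_+\quad\text{for all }y\ge0.$$
If $\beta=0$, take $\gamma_i=0$. If $\sum_ip_i(0)\le\beta$, take $\gamma_i\ge p_i(0)$. Otherwise, let $y_0=\inf\{y:\sum_ip_i(y)\le\beta\}$ and take $\gamma_i\in[p_i(y_0),p_i(y_0-)]$.

Since $R_{g_i}(X_i)\le v_i+(Y_i-v_i-t)_+$, formula (9) now yields
$$\sum_iR_{\gamma_i,\alpha}(R_{g_i}(X_i))\le W(\mathbf f)-s.$$
For the policy $\mathbf h$ of Lemma 1, we obtain
$$\sum_iR_{\gamma_i,\alpha}(R_{h_i}(X_i))+\Pi(\mathbf h)\le W(\mathbf f)-s+\sum_ix_i+\Pi(\mathbf h)\le J(\mathbf f).$$
Finally, Lemma 2 replaces each $h_i$ by a layer without increasing the left side or the premium. ∎

### 8.3 Proofs in Section 5

**Proof of Theorem 4.** Fix $\mathbf f\in\mathcal D^n(P)$, and let $Y_i$ and $v_i$ be as in Proposition 2. Put $s=W(\mathbf f)-\sum_iv_i$, which is non-negative by the comonotonic coupling.

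Define $\boldsymbol\gamma^*$ and $b_i=b_i^*$ as in Corollary 2. Then $v_i\le F_i^{-1}(\alpha)\le b_i$, and $g_i=l_{v_i,b_i}$ satisfies (6). Moreover,
$$Y_i\le X_i\wedge v_i+(Y_i-v_i)_+,\qquad \mathbb E(R_{g_i}(X_i))=\mathbb E(X_i\wedge v_i)+\Gamma_i(\gamma_i^*).$$
Proposition 2(ii) with $w_i=c_i/\max_jc_j$ therefore gives
$$\Pi(\mathbf g)-\Pi(\mathbf f)\le\sum_ic_i\big\{\mathbb E(Y_i-v_i)_+-\Gamma_i(\gamma_i^*)\big\}\le\kappa s.$$
This is (5), so Steps 2 and 3 in the proof of Theorem 1 apply.

For standard exponential risks, we have $a+c(e^{-a}-e^{-b})\ge1+\log c-ce^{-b}$. The right side of (2) is thus at least $n(1+\log c)-c\varepsilon$. On the other hand, $J(\mathbf 0)\le n\,\mathrm{ES}_\alpha(X_1)=n(1-\log\varepsilon)$. Hence (2) fails once $n\log(c\varepsilon)>c\varepsilon$. ∎

**Proof of Corollary 2.** Apply Theorem 1 or Theorem 4 with a non-binding budget. We have
$$L_0(\mathbf a,\mathbf b)=\sum_i\big\{a_i+c_i\mathbb E(X_i-a_i)_+\big\}-\sum_ic_i\mathbb E(X_i-b_i)_+.$$
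The $i$th term of the first sum is minimized at $a_i^*$, with value $\mathrm{ES}_{1-1/c_i}(X_i)$. On $\mathcal A_0(P)$, the second sum is at most $\sum_ic_i\Gamma_i(\gamma_i^*)$, because $\mathbb E(X_i-b_i)_+\le\Gamma_i(\mathbb P(X_i>b_i))$. Equality holds at $\mathbf b^*$. The two choices are compatible, since $c_i\varepsilon\le1$ implies $a_i^*\le F_i^{-1}(\alpha)\le b_i^*$. ∎

### 8.4 Proofs in Section 6

**Proof of Proposition 3(i).** Let $A=1/\varepsilon-1\ge4$, and let each $X_i$ be uniform on $[0,A+1]$. Take
$$\pi_i(Y)=\max\big\{A+\tfrac12,\ \mathrm{ES}_\alpha(Y)+\tfrac16,\ \mathrm{ES}_{1-\varepsilon/3}(Y)\big\},\qquad P=3\big(A+\tfrac12\big).$$
Every feasible policy has premium $P$. By comonotonic additivity, a policy is feasible exactly when each retained loss $Y_i$ satisfies
$$\mathrm{ES}_\alpha(Y_i)\ge\tfrac16,\qquad\mathrm{ES}_{1-\varepsilon/3}(Y_i)\ge\tfrac13.\tag{10}$$
The retained losses $Y_i=l_{A+1/3,A+2/3}(X_i)$ satisfy (10). Their sum exceeds $1/3$ only if at least two of them are positive. Each is positive with probability $2\varepsilon/3$, so this has probability at most $\varepsilon$. Thus $W\le1/3$ for this policy.

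Suppose a feasible limited stop-loss policy also has $W\le1/3$. We may assume $b_i\le A+1$. Put $w_i=A+1-b_i$ and order the lines so that $w_1\ge w_2\ge w_3$. The comonotonic coupling shows that $\sum_ia_i\le W\le1/3$ and $w_i\le4/3$.

Conditions (10) give
$$a_i+\tfrac12w_i^2\ge\tfrac16\ \ (w_i\le1),\qquad a_i+\tfrac32w_i^2\ge\tfrac13\ \ (w_i\le\tfrac13),\qquad a_i+w_i\ge\tfrac12\ \ (w_i\ge\tfrac13).$$
It follows that $a_i+\frac23w_i>\frac13$ whenever $w_i>0$.

The excess $(X_i-b_i)_+$ has density $\varepsilon$ on $(0,w_i)$. The events used below have total probability at most $4\varepsilon$, while $\mathbb P(X_i<a_i)\le\varepsilon/3$. We can therefore arrange that $X_i\ge a_i$ on them for every $i$.

Suppose $w_3>0$, and let $0<D\le w_3$. Place the excesses above $D$ on disjoint events. Pair those in $(0,D)$ antithetically, matching half of each line's mass with each of the other lines. The excesses then sum to at least $D$ with probability $\varepsilon(\sum_iw_i-\frac32D)$ or more. Hence
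$$W\ge\sum_ia_i+\min\Big\{w_3,\ \tfrac23\Big(\sum_iw_i-1\Big)\Big\}>\tfrac13.$$

If $w_3=0$, then $a_3=1/3$ and $a_1=a_2=0$, so $w_1,w_2\ge1/\sqrt3>1/2$. Placing the two positive excesses on disjoint events again gives $W>1/3$. Both cases contradict $W\le1/3$. ∎

**Proof of Proposition 3(ii).** Put $k=c\varepsilon$. Choose $\varepsilon'\in(\varepsilon,1/c)$ and put $k'=c\varepsilon'<1$. Choose $\eta>0$ so small that $k(\frac43-4\eta)>1$ and $\varepsilon(1+\frac34\eta)\le\varepsilon'$. Let $p=\frac23-\frac\eta2$ and $M=3/(1-k')$. Let $X_i$ take the values $0,M,M+1,M+2$, with
$$\mathbb P(X_i\ge M)=\varepsilon',\qquad\mathbb P(X_i\ge M+1)=p\varepsilon,\qquad\mathbb P(X_i=M+2)=\eta\varepsilon.$$
Let $u_i,v_i,w_i$ be the increments of $R_{f_i}$ over the three gaps. Up to an additive constant, the objective is
$$\widetilde J=W-\sum_i(k'u_i+kpv_i+k\eta w_i).$$
Retaining $l_{M,M+1}(X_i)$ on each line gives $W\le1$, since $\frac32p\varepsilon<\varepsilon$. This policy has $\widetilde J\le1-3kp<0$.

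Now consider a limited stop-loss policy. We always have $W\ge\sum_iu_i$. If some $u_i=M$, then $\widetilde J\ge(1-k')M-3=0$. Otherwise, every layer starts below $M$, so $v_i>0$ implies $w_i=1$. Order the lines so that $v_1\ge v_2\ge v_3$, and use couplings in which the events $\{X_i\ge M\}$ coincide.

If $v_3=0$, then $2p>1$ gives $W\ge\sum_iu_i+v_2$. If $v_3>0$, place the values $M+2$ on disjoint events and match the values $M+1$ in pairs. This covers probability
$$3\eta\varepsilon+\tfrac32(p-\eta)\varepsilon=\varepsilon\big(1+\tfrac34\eta\big)>\varepsilon.$$
In both cases, $W\ge\sum_iu_i+v_2+v_3$. Therefore $\widetilde J\ge-kp-3k\eta>1-3kp$.

Finally, mix into each marginal a uniform distribution on $[0,M+2]$ with small weight $\zeta$. The quantile function becomes continuous. The probability comparisons above are strict, so the bounds on $W$ persist. The premiums change by $O(\zeta)$, uniformly over all policies. The strict gap thus remains for small $\zeta$. ∎

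**Proof of Proposition 3(iii).** Fix $0=z_0<z_1<\dots<z_m$ with $\sum_jz_j\le1/2$, and put $x_j=j+z_j$. Let $\varepsilon'=\varepsilon+\zeta$ and $p=\varepsilon'/(m+1)$, where $\zeta>0$ is so small that
$$k':=c\varepsilon'<1,\qquad (m+1)\zeta\le p\le\varepsilon-m\zeta.$$
Let $\mathbb P(X_1=x_j)=\mathbb P(X_2=j)=p$ for $j=1,\dots,m$, and let $\mathbb P(X_3=1)=\varepsilon-m\zeta$. All remaining mass is at zero. Take $P=cp\sum_jz_j$.

A policy with $f_1(x_j)=z_j$ and $f_2=f_3=0$ costs $P$. Its total retained loss is an integer with mean $(m+1)\varepsilon$. Markov's inequality gives $W\le m$, so $J\le m+P$.

For any feasible policy, the budget implies $f_1(x_m)+f_2(m)+f_3(1)\le1/2$. Let
$$\mu=\max_{0\le j\le m}\{z_j-f_1(x_j)-f_2(m-j)\}.$$
Couple $(X_1,X_2)=(x_j,m-j)$, $j=0,\dots,m$, on disjoint events of probability $p$. Their union has probability $\varepsilon'$. Set $X_3=1$ on this union, except on a part of probability $(m+1)\zeta$ inside an event that attains $\mu$.

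The total retained loss equals $m+\mu$ on that part, and is at least $m+\frac12\ge m+\mu$ on the rest of the union. Hence $W\ge m+\mu$. Also,
$$P\ge\Pi(\mathbf f)\ge cp\sum_{j=0}^m\{f_1(x_j)+f_2(m-j)\}\ge P-k'\mu.$$
Thus $\mu\ge0$ and $J\ge m+P+(1-k')\mu$, so the optimal value is $m+P$.

An optimal policy must have $\mu=0$, and hence $f_1(x_j)+f_2(m-j)=z_j$ for every $j$. Taking $j=0$ gives $f_2(m)=0$, so $f_1(x_j)=z_j$ for all $j$. The average slope of $f_1$ on each of the $m$ gaps lies strictly between 0 and 1. If $f_1$ is a sum of layers, each gap must therefore contain an endpoint of a layer in its interior. This requires at least $m/2$ layers. ∎
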